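\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}

\begin{document}

\title{Minimax Rates for Brown--Resnick and Smith Dependence\\ When Only Pairs of Exceedances Are Modeled}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold methods for spatial extremes are often built on pairs of stations, and their theory assumes that each bivariate tail approaches a parametric limit at a rate $u^{-\rho}$. We determine how accurately the dependence parameter can be estimated under such an assumption, by any method and from any number of stations. The marginal tails and the variogram exponent $\alpha$ are known, $0<\rho\le1$, and the assumption is made in a weighted total variation norm for all pairs within a fixed distance.

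For the Brown--Resnick model with $\alpha<2$, and $T$ independent copies of a weakly dependent field on a cube of volume $\lambda^d$, the minimax rate is $(T\lambda^d)^{-\rho/(1+2\rho)}$. A pairwise threshold estimator attains it with a bounded number of stations per unit volume. Observing the fields at every point does not improve it, although one path of an exact Brown--Resnick field determines the parameter. On a fixed region, this barrier disappears if the assumption is extended to triples. It also disappears for the Smith model, $\alpha=2$, where the pairwise assumption gives the minimax rate $T^{-\rho/(1+\rho)}$ for $\rho<1$ and $(T\log T)^{-1/2}$ for $\rho=1$.
\end{abstract}

\section{Introduction}

Statistical methods for rare events fit a limiting model to the observations above a threshold. A low threshold brings bias and a high one leaves few data. If the limit is approached at rate $u^{-\rho}$ on the Fr\'echet scale, the compromise gives an error of order $T^{-\rho/(1+2\rho)}$ from $T$ observations. This order was shown to be optimal for the tail index by \cite{HW}, and for the bivariate tail dependence function by \cite{DH}.

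For spatial data the limiting models are max-stable processes \cite{dH}, most often those of \cite{Smith} and \cite{KSH}. They are commonly fitted through their bivariate distributions, following \cite{PRS}. Jeon and Smith \cite{JS} proposed a threshold version of this method; see also \cite{HD14}. They assumed a second-order condition on pairs of sites, worked on an increasing domain, and left the optimal threshold as a question for further research. Related estimators are analyzed by \cite{EKKS} for a fixed network and by \cite{BCEV} in high dimension.

Behind the choice of threshold lies the question of what accuracy is possible at all. The classical results do not answer it, because one spatial event can be measured at many stations. The local scale of a rough Gaussian field can be recovered from a single path \cite{Zhang}, and consistent estimators from one densely sampled Brown--Resnick path are given by \cite{CR}. Methods based on triples \cite{GMS,HD13} or on all stations together \cite{WT,FD} were developed to gain efficiency over pairs. One would therefore expect a dense network to permit a higher threshold and a faster rate.

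Our main result is that, for the Brown--Resnick model with a power variogram of exponent $\alpha<2$, this is false in the minimax sense when the second-order condition concerns pairs only. The effective sample size is the record length times the volume of the region, and further stations cannot improve the rate. Thus the bias--variance balance of \cite{JS} has the optimal order among all estimators, including those that see the whole field. The result is sharp in two directions. On a fixed region a faster rate is attainable once the condition covers triples. A faster rate is also attainable from pairs alone for the Smith model, $\alpha=2$, which is the model simulated in \cite{JS}, and we find the minimax rate in that case.

Several earlier works are close to ours. Processes that share the low-order distributions of Brownian motion were constructed by \cite{FWY}. We need more than this: two stationary fields whose pairs have different scales at arbitrarily small lags, but whose laws on path space are close. Pairwise likelihood under infill is studied by \cite{BBV} for a Gaussian process, and the robustness of composite likelihood is reviewed in \cite{VRF}; these concern particular estimators. Molchanov and Schmutz \cite{MS} proved that the exact bivariate margins of the Smith model at collinear sites determine the joint law, and our Lemma \ref{l:rigid} is a quantitative counterpart for exceedances. Minimax rates for linear factor models, where thresholding can be suboptimal, are given by \cite{ZBMNW}.

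Section \ref{s:model} recalls the models. Section \ref{s:thr} states the second-order condition and the sampling design. Section \ref{s:main} gives the results and the estimators. The lower bounds are proved in the Appendix.

\section{Models for spatial extremes}\label{s:model}

\subsection{Brown--Resnick and Smith processes}

Let $G$ be a continuous centered Gaussian field on $\R^d$ with stationary increments, $G(0)=0$ and variogram $\gamma(h)=\var G(h)$. Let $\mu_\gamma$ be the image of $r^{-2}dr\otimes P$, $r>0$, under
\[
f=r\exp(G-\gamma/2).
\]
The measure $\mu_\gamma$ is invariant under translations \cite[Theorem 2]{KSH}. We call the points of a Poisson process with this intensity \emph{storms}. Their pointwise maximum is the Brown--Resnick process. We consider
\[
\gamma_\Theta(h)=(h^\top\Theta h)^{\alpha/2},\qquad 0<\alpha\le2,
\]
and write $\mu_\Theta$ for the corresponding measure. The exponent $\alpha$ is known. The symmetric matrix $\Theta$ is unknown, with eigenvalues in a fixed interval $[\theta_-,\theta_+]$, where $0<\theta_-<1<\theta_+$.

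For $\alpha=2$ the field $G$ is linear and we obtain the Smith model with covariance matrix $\Theta^{-1}$. For $\alpha<2$ the paths are rough. Near a given site a single storm attains the maximum, and the quadratic variations of its logarithm along short segments determine $\Theta$.

\subsection{Bivariate margins}

For $v\ge0$ let $\Lambda_v$ be the image of $x^{-2}dx\otimes N(-v/2,v)(d\eta)$ under $(x,\eta)\mapsto(x,xe^\eta)$. This is the H\"usler--Reiss measure. Under $\mu_\gamma$ the pair $(f(s),f(s+h))$ has the measure $\Lambda_{\gamma(h)}$, and
\begin{equation}\label{e:chi}
u\,\Lambda_v\{x>u,\ y>u\}=2\{1-\Phi(\sqrt v/2)\}\le e^{-v/8}.
\end{equation}
The extremal coefficient is $2$ minus the left side.

We will use the following \emph{addition rule}, which follows from exponential tilting. Let $(A,A')$ be an independent centered Gaussian pair. Multiplying the two coordinates by $e^{A-\var A/2}$ and $e^{A'-\var A'/2}$ carries $\Lambda_v$ to $\Lambda_{v+\var(A-A')}$.

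\section{Pairwise modeling of exceedances}\label{s:thr}

\subsection{Second-order condition}

The daily fields $X_1,\dots,X_T$ are independent copies of a positive continuous field $X$ on $R_\lambda=[0,\lambda]^d$, $\lambda\ge1$. Put
\[
N=T\lambda^d .
\]
Fix $\rho\in(0,1]$, a constant $K$, and a distance $h_0>0$ that plays the role of the cut-off in the weights of a pairwise likelihood. Let
\[
w(x,y)=1+\log^2(y/x),\qquad I_u(s,h)=1\{X(s)>u,\ X(s+h)>u\}.
\]

\begin{condition}
The following hold for all $u\ge1$ and $0<|h|,|h'|\le h_0$, whenever the sites involved lie in $R_\lambda$.
\begin{itemize}
\item[(C1)] For every measurable $H$ with $|H(x,y)|\le w(x,y)1\{x>u\}$,
\[
\Big|\E H\big(X(s),X(s+h)\big)-\int H\,d\Lambda_{\gamma_\Theta(h)}\Big|\le Ku^{-1-\rho}.
\]
\item[(C2)] $|\cov\{I_u(s,h),I_u(s',h')\}|\le Ku^{-1}(1+|s-s'|)^{-d-1}$.
\end{itemize}
\end{condition}

Let $\mathcal P$ be the class of laws that satisfy (C1) and (C2) for some $\Theta$. Each such law determines its $\Theta$.

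Condition (C1) is a uniform bound, in the manner of \cite{HW}, on the second-order term in \cite{JS}. The weight $w$ has the order of the H\"usler--Reiss score at a fixed lag, and corresponds to their condition (A6). Since (C1) gives $P\{X(s)>u\}=u^{-1}+O(u^{-1-\rho})$, the marginal tails are treated as known, as they are in \cite{JS}. The bound holds in total variation at arbitrarily small lags, so the fine structure of the field cannot simply be hidden by noise. If $h_0\ge\lambda\sqrt d$, it covers every pair in the region.

Condition (C2) corresponds to the integrable covariance (A$'$1) of \cite{JS}. For fixed $\lambda$ it follows from (C1) after enlarging $K$. The max-stable fields of Section \ref{s:model} satisfy both conditions with $\rho=1$, by the calculations in Steps 3 and 4 of Appendix B.

Throughout, $\|\cdot\|$ is the Frobenius norm. The positive constants $c$ and $C$ may change from line to line. They do not depend on $T$, $u$ or the law in $\mathcal P$, nor on $\lambda$ unless $\lambda$ is said to be fixed.

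\subsection{Sampling design}

\begin{definition}
A network in $R_\lambda$ is $c_0$-regular if it contains a set $\mathcal E$ of pairs $(s,s+h)$ with $0<|h|\le h_0$, such that at most $1/c_0$ pairs have $s$ in any given unit cube, and
\[
\sum_{\mathcal E}(h^\top Ah)^2\ge c_0\lambda^d\|A\|^2\quad\text{for every symmetric matrix }A.
\]
\end{definition}

The stochastic design of \cite{JS} has this property. Suppose that $n\ge c\lambda^d$ stations are drawn independently from a density bounded below by $c\lambda^{-d}$, and that $n\to\infty$. Fix $d+1$ small balls in the unit cube such that any choice of one point from each gives a simplex of diameter at most $h_0$, whose edges satisfy $\sum(h^\top Ah)^2\ge c\|A\|^2$. This is possible because a quadratic form that vanishes on the edges of a nondegenerate simplex is zero. Repeat the balls in the $\lfloor\lambda\rfloor^d$ unit cubes, and take one simplex from each cube whose balls are all occupied.

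If $\lambda$ stays bounded, all cubes qualify with probability tending to one. If $\lambda\to\infty$, use only $\lceil c\lambda^d\rceil$ stations. Each cube then qualifies with probability bounded below, and the number that do has variance $O(\lambda^d)$ by the Efron--Stein inequality. In both cases the network is $c_0$-regular, for some $c_0>0$, with probability tending to one.

The Smith model calls for a different feature of the network.

\begin{definition}
A crossing consists of stations $s_1,\dots,s_4$, with $h=s_1-s_2$ and $k=s_3-s_4$ of length at most $h_0$, such that for some $p,q\in(0,1)$
\[
ps_1+(1-p)s_2=qs_3+(1-q)s_4=:z .
\]
Its matrix is $D=\{p(1-p)hh^\top-q(1-q)kk^\top\}/2$. A network is spanning if the matrices of its crossings span the symmetric matrices.
\end{definition}

The point $z$ need not be a station. We allow $s_3=s_4$, so collinear triples give spanning networks in every dimension.

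In the plane, if $h_0\ge\lambda\sqrt2$, then $n\ge15$ independent stations with a density are almost surely spanning. This includes networks of twenty random stations, as simulated in \cite{JS}. Indeed, any five points in general position contain a convex quadrilateral, so there are three disjoint crossings. The matrix of each is a nonzero multiple of $\sum_ia_is_is_i^\top$, where the signed areas $a_i$ are the coefficients of the affine dependence among its four points. The determinant of the three matrices, viewed as vectors in $\R^3$, is a polynomial in the coordinates. It is not identically zero, because parallelograms produce all indefinite matrices.

\section{Minimax rates for the dependence parameter}\label{s:main}

\subsection{Brown--Resnick model}

\begin{theorem}\label{t:rough}
Let $0<\alpha<2$ and $0<\rho\le1$.
\begin{itemize}
\item[(i)] On every $c_0$-regular network there is an estimator, based on joint exceedances of $u=N^{1/(1+2\rho)}$ at pairs of stations, such that
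\[
\sup_{\mathcal P}\E\|\widehat\Theta-\Theta\|^2\le CN^{-2\rho/(1+2\rho)}.
\]
\item[(ii)] There are $K_0,N_0,c>0$, depending only on $d,\alpha,\rho,h_0,\theta_\pm$, with the following property. If $K\ge K_0$ and $N\ge N_0$, then every estimator based on the complete paths $\{X_t(s):s\in R_\lambda,\ t\le T\}$ satisfies
\[
\sup_{\mathcal P}P\big\{\|\widehat\Theta-\Theta\|\ge cN^{-\rho/(1+2\rho)}\big\}\ge\tfrac14 .
\]
This remains true if the supremum is restricted to stationary, isotropic, max-infinitely divisible fields that satisfy (C1) and (C2) on all of $\R^d$ and have $P\{X(s)\le x\}=e^{-1/x}$ for $x\ge1$.
\end{itemize}
\end{theorem}

No relation between $T$ and $\lambda$ is required. The theorem covers one field on an increasing domain, a long record on a fixed domain, and any amount of infill in either case.

\begin{proof}
(i) Let $\chi(x)=2\{1-\Phi(x^{\alpha/4}/2)\}$, and let $\bar I_u(s,h)$ be the average of $I_u(s,h)$ over the days. Let $\widehat\Theta$ minimize over the parameter set the norm of
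\[
S(\Theta')=\sum_{\mathcal E}\big\{u\bar I_u(s,h)-\chi(h^\top\Theta'h)\big\}hh^\top .
\]
There are at most $C\lambda^d$ pairs. At the true value, (C1) and \eqref{e:chi} bound the mean of $S$ and (C2) bounds its variance, so that
\[
\E\|S(\Theta)\|^2\le C\lambda^{2d}(u^{-2\rho}+u/N).
\]
Since $-\chi'\ge c$ on $(0,\theta_+h_0^2]$, regularity gives
\[
\langle S(\Theta')-S(\Theta),\Theta'-\Theta\rangle\ge c\sum_{\mathcal E}\{h^\top(\Theta'-\Theta)h\}^2\ge c\lambda^d\|\Theta'-\Theta\|^2 .
\]
As $\|S(\widehat\Theta)\|\le\|S(\Theta)\|$, we get $\|\widehat\Theta-\Theta\|\le C\lambda^{-d}\|S(\Theta)\|$, which proves (i).

(ii) The proof is given in Appendices A and B.
\end{proof}

The idea behind (ii) is as follows. We split off from the logarithm of each storm a sum of small bumps with normal coefficients, at all scales. The bumps come in couples, placed so that any two sites touch both members of at most one couple. A bivariate distribution therefore involves the dependence within only one couple. We may then let a single coin decide the dependence within infinitely many couples at once. A fair coin leaves all bivariate distributions unchanged. With the right dependence, a coin with bias of order $\delta$ multiplies the variogram by $1+\delta$ at every lag up to $h_0$, apart from an error that (C1) permits. However closely the storm is observed, it tells us no more about the bias than its few coins do.

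\subsection{Smith model}

\begin{theorem}\label{t:smith}
Let $\alpha=2$ and let $\lambda$ be fixed. Put $r_T=T^{-\rho/(1+\rho)}$ if $0<\rho<1$, and $r_T=(T\log T)^{-1/2}$ if $\rho=1$.
\begin{itemize}
\item[(i)] On every fixed spanning network there is an estimator such that
\[
\lim_{M\to\infty}\limsup_{T\to\infty}\sup_{\mathcal P}P\{\|\widehat\Theta-\Theta\|>Mr_T\}=0 .
\]
\item[(ii)] If $K$ and $T$ are large enough, every estimator based on the complete paths satisfies $\sup_{\mathcal P}P\{\|\widehat\Theta-\Theta\|\ge cr_T\}\ge1/4$.
\end{itemize}
\end{theorem}

Fix a crossing and put
\[
Y=\log X,\qquad Y_{12}=pY(s_1)+(1-p)Y(s_2),\qquad a_{12}=p(1-p)\gamma_\Theta(h)/2 .
\]
Define $Y_{34}$ and $a_{34}$ in the same way. For a storm $f$ of the Smith model, $\log f+\gamma_\Theta/2$ is affine. Hence, with $f$ in place of $X$,
\begin{equation}\label{e:affine}
Y_{12}=Y(z)-a_{12}\qquad\mu_\Theta\text{-almost everywhere}.
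\end{equation}
This identity involves three sites, yet (C1) forces it to hold approximately. Let $\varphi(x)=\min\{\max(x,0),1\}$.

\begin{lemma}\label{l:rigid}
Let $\alpha=2$ and $L=Y(z)-a_{12}$. Under (C1), for $b\ge0$,
\begin{align*}
\big|\E\varphi(Y_{12}-b)-(1-e^{-1})e^{-b-a_{12}}\big|&\le Ce^{-(1+\rho)b},\\
\E\{\varphi(Y_{12}-b)-\varphi(L-b)\}^2&\le Ce^{-(1+\rho)b}.
\end{align*}
The same holds for $Y_{34}$ and $a_{34}$.
\end{lemma}

\begin{proof}
The function $\varphi(Y_{12}-b)$ is bounded and vanishes unless $X(s_1)>e^b$ or $X(s_2)>e^b$. Its integral under $\mu_\Theta$ is $(1-e^{-1})e^{-b-a_{12}}$ by \eqref{e:affine}. Applying (C1) to the pair in both orders gives the first bound.

Let $\bar\varphi(x)=\int_0^\infty\varphi(x-v)\,dv$. This function is convex and its derivative $\varphi$ is $1$-Lipschitz. Therefore
\[
\tfrac12\{\varphi(Y_{12}-b)-\varphi(L-b)\}^2\le\bar\varphi(Y_{12}-b)-\bar\varphi(L-b)-\varphi(L-b)(Y_{12}-L).
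\]
By \eqref{e:affine} the right side has integral zero under $\mu_\Theta$. It remains to see that the expectation of each of its three terms is within $Ce^{-(1+\rho)b}$ of the corresponding integral. For the first two terms, apply (C1) at level $e^{b+v}$ and integrate over $v$. For the third, write
\[
Y_{12}-L=p\log\frac{X(s_1)}{X(z)}+(1-p)\log\frac{X(s_2)}{X(z)}+a_{12},
\]
and apply (C1) to the pairs $(z,s_1)$ and $(z,s_2)$.
\end{proof}

We use the following elementary bound for monotone estimating equations. Suppose that $\tau_0$ lies in a known compact interval $J$, and that $\Psi(\tau)$ is a function of one day's data, continuous and nonincreasing in $\tau$. Let $\widehat\tau$ be a zero in $J$ of its sum over the days. If the sum is positive (negative) throughout $J$, take the upper (lower) endpoint. Suppose that $\mp\E\Psi(\tau)\ge a>0$ and $\E\Psi(\tau)^2\le v$ at those of the points $\tau=\tau_0\pm x$ that lie in $J$. Then Chebyshev's inequality gives
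\begin{equation}\label{e:cheb}
P\{|\widehat\tau-\tau_0|>x\}\le 2v/(Ta^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:smith}]
(i) Since the network is spanning, it suffices to estimate $\tau_0=\operatorname{tr}(\Theta D)=a_{12}-a_{34}$ for each crossing. Put
\[
\Psi_b(\tau)=\varphi(Y_{34}-\tau-b)-\varphi(Y_{12}-b).
\]
For $\tau\in J$ and large $b$, Lemma \ref{l:rigid} gives
\begin{align}
\E\Psi_b(\tau)&=(1-e^{-1})e^{-b-a_{12}}(e^{\tau_0-\tau}-1)+O(e^{-(1+\rho)b}),\label{e:m1}\\
\E\Psi_b(\tau)^2&\le Ce^{-b}\{e^{-\rho b}+(\tau-\tau_0)^2\}.\label{e:m2}
\end{align}
To obtain \eqref{e:m2}, replace $Y_{12}$ and $Y_{34}$ by $Y(z)-a_{12}$ and $Y(z)-a_{34}$. The resulting difference is at most $|\tau-\tau_0|1\{Y(z)>b-C\}$ in absolute value.

For $\rho<1$, use $\Psi_b$ with $u=e^b=T^{1/(1+\rho)}$, and let $x=Mu^{-\rho}=Mr_T$. For large $M$ we may take $a=cx/u$ and $v=C(u^{-\rho}+x^2)/u$ in \eqref{e:cheb}. The bound becomes $C(M^{-2}+u^{-\rho})$.

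For $\rho=1$, use $\Psi=\sum_be^b\Psi_b$, summed over the integers in $[\frac12\log T,\frac34\log T]$, and let $x=Mr_T$. By \eqref{e:m1}, for large $T$ we may take $a=cx\log T$, since the error terms add up to $O(T^{-1/2})$. By \eqref{e:m2}, $\E\Psi_b^2\le Ce^{-2b}$ at $\tau_0\pm x$. Suppose that $b'\ge b+2$ and $\Psi_b\Psi_{b'}\ne0$. Then one of $Y_{12}$ and $Y_{34}-\tau$ is below $b+1$ and the other is above $b'$, so $|\Psi_{b'-1}|=1$. Hence
\[
e^{b+b'}\E|\Psi_b\Psi_{b'}|\le e^{b+b'}\E\Psi_{b'-1}^2\le Ce^{b-b'}.
\]
Terms with $|b-b'|\le1$ are bounded by the Cauchy--Schwarz inequality. Thus $v=C\log T$, and \eqref{e:cheb} is at most $CM^{-2}$.

(ii) The proof is given in Appendix C.
\end{proof}

\subsection{A condition on triples}

The lower bound of Theorem \ref{t:rough} fails as soon as three sites are modeled.

\begin{proposition}\label{p:three}
Let $0<\alpha<2$, $0<\rho\le1$, and let $\lambda$ be fixed. In addition to (C1), assume that
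\[
\Big|\E H\big(X(s),X(s'),X(s'')\big)-\int H\big(f(s),f(s'),f(s'')\big)\mu_\Theta(df)\Big|\le Ku^{-1-\rho}
\]
for all triples of diameter at most $h_0$, all $u\ge1$ and all $|H(x,y,z)|\le1\{x>u\}$. Then an estimator based on $O(T^{\rho/(1+\rho)})$ suitably placed stations has error $O_P(T^{-\rho/(1+\rho)})$, uniformly over these laws.
\end{proposition}

\begin{proof}
It suffices to estimate $\tau_0=\gamma_\Theta(e)$ for finitely many unit vectors $e$. Let $s$ be the center of $R_\lambda$, $u=T^{1/(1+\rho)}$ and $m=\lceil u^\rho\rceil$. For $1\le j\le m$ put
\[
h_j=2^{-j}\min(h_0,1)e,\qquad a_j=|h_j|^{\alpha/2},\qquad\xi_j=a_j^{-1}\log\{X(s+h_j)/X(s)\}.
\]
Under $\mu_\Theta$, given an exceedance of $u$ at $s$, the $\xi_j$ are jointly Gaussian with laws $N(-\tau_0a_j/2,\tau_0)$. With $y=2^{-|j-k|}$, their correlations are
\[
0\le\frac{1+y^\alpha-(1-y)^\alpha}{2y^{\alpha/2}}\le y^{\alpha/2}+y^{1-\alpha/2},
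\]
which is summable in $|j-k|$. Let $\pi_j(\tau)=P\{|N(-\tau a_j/2,\tau)|>1\}$. Its derivative with respect to $\sqrt\tau$ is at least $\tau^{-1}\Phi'(\tau^{-1/2}-\sqrt\tau a_j/2)$. So $c\le\pi_j'\le C$ on a compact interval $J\subset(0,\infty)$ that contains all possible $\tau_0$. Put
\[
\Psi(\tau)=1\{X(s)>u\}\,\frac1m\sum_{j=1}^m\big[1\{|\xi_j|>1\}-\pi_j(\tau)\big].
\]
By (C1), $\mp\E\Psi(\tau_0\pm x)\ge(cx-Ku^{-\rho})/u$. The square $\Psi^2$ is an average of functions of three sites. Functions of two jointly normal variables have correlation at most that of the variables in absolute value (Gebelein's inequality). Hence $\E\Psi(\tau_0\pm x)^2\le C(m^{-1}+u^{-\rho}+x^2)/u$. Now apply \eqref{e:cheb} with $x=Mu^{-\rho}$.
\end{proof}

\section{Discussion}

For the rough Brown--Resnick model, a pairwise second-order condition leads to a threshold of order $N^{1/(1+2\rho)}$, whatever the density of the network. The censored pairwise likelihood of \cite{JS} is tuned by the same balance, although we proved the uniform upper bound for a simpler pairwise estimator. Theorem \ref{t:rough} is a worst-case statement, and a dense network can be very informative about a particular field. But a guarantee of a faster rate must rest on a further assumption, such as the one in Proposition \ref{p:three}. The bivariate fit at lags up to $h_0$ cannot supply it.

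The Smith model behaves differently, so it is a poor guide to threshold choice for rough fields. For $\rho<1$, with $k$ exceedances, the usual error $u^{-\rho}+k^{-1/2}$ is replaced by $u^{-\rho}+k^{-1}$. For $\rho=1$, which includes max-stable daily data, the minimax rate is $(T\log T)^{-1/2}$ in place of $T^{-1/3}$.

Several questions remain. We have found orders but not constants, and our thresholds use the value of $\rho$. The cut-off $h_0$ is arbitrary but does not grow with $\lambda$. The faster rates rely on known marginal tails, and the lower bound in Theorem \ref{t:smith}, unlike that in Theorem \ref{t:rough}, uses nonstationary fields.

\section*{Appendix}

\noindent\textbf{A. Fields with prescribed bivariate distributions}

\medskip
Let $0<\alpha<2$, and define $c_\alpha$ by $|h|^\alpha=c_\alpha\int|e^{i\omega\cdot h}-1|^2|\omega|^{-\alpha-d}d\omega$. Put
\[
\sigma(h)=c_\alpha\int\frac{e^{i\omega\cdot h}\,d\omega}{(1+|\omega|)^{\alpha+d}},\qquad
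\gamma_2=2\{\sigma(0)-\sigma\},\qquad\gamma_1(h)=|h|^\alpha-\gamma_2(h).
\]
Both $\gamma_1$ and $\gamma_2$ are isotropic variograms bounded by $|h|^\alpha$, and $\gamma_1(h)=|h|^\alpha+O(1)$.

Let $\psi\ge0$ be a nonzero smooth radial function supported in $\{|x|<1/8\}$, and let $\kappa>0$. Take independent uniform variables $\upsilon$ on $[0,1]$, $O$ on the orthogonal group, and $\eta_0,\eta_1,\ldots$ on $[0,3]^d$. We call their collection $\mathcal G$ the \emph{grid}. For $j\ge0$ and $z\in3\mathbb Z^d$, the \emph{couple} $i=(j,z)$ of generation $j$ has scale, centers and bumps
\begin{gather*}
\ell_j=2^{1+\upsilon-j}h_0,\qquad x_i^-=\ell_jO(z+\eta_j),\qquad x_i^+=x_i^-+\ell_jOe_1,\\
\psi_i^\pm(s)=\kappa\ell_j^{\alpha/2}\psi\big((s-x_i^\pm)/\ell_j\big).
\end{gather*}
The law of this system is invariant under translations and rotations. Bumps of one generation have disjoint supports. A couple \emph{links} $s$ and $s'$ if one of its bumps is nonzero at $s$ and the other at $s'$. Put
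\[
B(s,s')=\sum_i\{\psi_i^-(s)\psi_i^+(s')+\psi_i^+(s)\psi_i^-(s')\}.
\]

\begin{lemma}\label{l:grid}
\begin{itemize}
\item[(a)] Any two sites are linked by at most one couple.
\item[(b)] There are constants $b_k\ge b_1^k>0$ such that $\E B(s,s+h)^k=b_k|h|^{\alpha k}$ for $k\ge1$ and $|h|\le h_0$.
\item[(c)] For a sufficiently small $\kappa$ and every grid, the kernel
\[
\sigma_{\mathcal G}(s,s')=\sigma(s-s')-\sum_{i,\pm}\psi_i^\pm(s)\psi_i^\pm(s')
\]
is nonnegative definite.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A linking couple has $\frac34\ell_j<|s-s'|<\frac54\ell_j$. This determines $j$, and the disjointness of the supports then determines the couple.

(b) By (a), $B^k$ is the sum of the $k$th powers of its terms. The scales have intensity $d\ell/(\ell\log2)$ on $(0,4h_0)$, and this interval contains every scale that can link at lag $h$. Hence
\[
\E B(s,s+h)^k=\frac{2\kappa^{2k}}{3^d\log2}\int_0^\infty\ell^{\alpha k}\,\E\int\psi^k(y)\,\psi^k(y+h/\ell-Oe_1)\,dy\,\frac{d\ell}{\ell}.
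\]
The inner expectation depends only on $|h|/\ell$, so the right side is a positive multiple of $|h|^{\alpha k}$. Jensen's inequality gives $b_k\ge b_1^k$.

(c) The reproducing kernel Hilbert space $\mathcal H$ of $\sigma$ has squared norm proportional to $\int|\widehat F|^2(1+|\omega|)^{\alpha+d}d\omega$. Let $F=\sum a_i^\pm\psi_i^\pm$ be a finite sum, let $F_j$ be its part of generation $j$, and put $w_j(\omega)=\ell_j^{-\alpha-d}(1+\ell_j|\omega|)^{2d+2}$. By Plancherel's theorem and the disjointness of the supports,
\[
\int|\widehat F_j|^2w_j\le C\ell_j^{-\alpha-d}\sum_{|\beta|\le d+1}\ell_j^{2|\beta|}\|\partial^\beta F_j\|_2^2\le C\kappa^2\sum_{z,\pm}(a_{(j,z)}^\pm)^2 .
\]
Summing two geometric series gives $\sum_j1/w_j(\omega)\le C(1+|\omega|)^{-\alpha-d}$. Since $|\widehat F|^2\le(\sum_j1/w_j)\sum_j|\widehat F_j|^2w_j$, we obtain $\|F\|_{\mathcal H}^2\le C\kappa^2\sum(a_i^\pm)^2$. Fix $\kappa$ with $C\kappa^2\le1$. By duality, $\sum_{i,\pm}\langle\psi_i^\pm,F'\rangle_{\mathcal H}^2\le\|F'\|_{\mathcal H}^2$ for every $F'\in\mathcal H$. Taking for $F'$ a linear combination of the functions $\sigma(\cdot-s)$ proves (c).
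\end{proof}

From now on, norms of functions on $\R^2$ refer to the standard bivariate normal law. Call such a function \emph{centered} if its normal integral in either variable vanishes for each value of the other.

Fix a grid and, for each couple, a centered function $p_i$ with $|p_i|\le1$. Let the vectors $(\zeta_i^-,\zeta_i^+)$ be independent, with densities $1+p_i$ relative to the standard bivariate normal law. Each single $\zeta_i^\pm$ is then standard normal. Let $V_0$ be an independent centered Gaussian field with covariance $\sigma_{\mathcal G}$, and define
\begin{equation}\label{e:V}
V=V_0+\sum_{i,\pm}\zeta_i^\pm\psi_i^\pm .
\end{equation}
At each site the series has at most one term per generation and converges almost surely.

Write $\E_0$ for the expectation, given the grid, when all $p_i$ vanish. In that case $V$ is Gaussian with covariance $\sigma$, whatever the grid. For sites $s\ne s'$, let $Q_0$ be the corresponding law of $(V(s),V(s'))$. If a couple $i$ links $s$ and $s'$, put
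\[
\Pi_{\mathcal G}\,p=\E_0\big[p(\zeta_i^-,\zeta_i^+)\mid V(s),V(s')\big].
\]
If none does, put $\Pi_{\mathcal G}=0$. In both cases $\Pi_{\mathcal G}$ is a contraction into $L^2(Q_0)$.

\begin{lemma}\label{l:pair}
Given the grid and the $p_i$, the pair $(V(s),V(s'))$ has density $1+\Pi_{\mathcal G}\,p_i\le2$ relative to $Q_0$, where $i$ is the linking couple, if any. Moreover $V(s)\sim N(0,\sigma(0))$, the field $V$ has a continuous version, and $\E\sup_Qe^{2V}\le C$ for every unit cube $Q$. The constant does not depend on the grid or the $p_i$.
\end{lemma}

\begin{proof}
A couple that does not link $s$ and $s'$ enters $(V(s),V(s'))$ through at most one of its two coefficients. Its $p_i$ can therefore be replaced by $0$. This proves the first claim, and the same argument gives the law of $V(s)$. The bound on the density gives
\[
P\{|V(s)-V(s')|>x|s-s'|^{\alpha/2}\}\le4e^{-x^2/2}.
\]
Dudley's chaining bound for sub-Gaussian increments gives the remaining claims.
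\end{proof}

We next find the dependence within couples that changes the variogram. Let $H_k$ be the Hermite polynomials, normalized so that $\E e^{a\zeta}H_k(\zeta)=a^ke^{a^2/2}$ for standard normal $\zeta$. For small $\delta>0$ put
\[
g(x,y)=\sum_{k\ge1}\frac{(-\delta/2)^k}{b_k}\,\frac{H_k(x)H_k(y)}{k!}.
\]
The hypercontractive inequality $\|H_k\|_p\le(p-1)^{k/2}\sqrt{k!}$ and the bound $b_k\ge b_1^k$ show that
\begin{equation}\label{e:g}
\|g\|_{38}\le C\delta .
\end{equation}
Also put $\sigma'(h)=\sigma(h)-\delta\,\E B(0,h)/(2b_1)$. The kernel
\[
\sigma-B=\sigma_{\mathcal G}+\sum_i(\psi_i^+-\psi_i^-)\otimes(\psi_i^+-\psi_i^-)
\]
is nonnegative definite, so $\sigma'$ is a covariance function when $\delta\le2b_1$. Let $V'$ be a continuous centered Gaussian field with covariance $\sigma'$. It is stationary and isotropic, has variance $\sigma(0)$, and has variogram $\gamma_2(h)+\delta|h|^\alpha$ for $|h|\le h_0$. Let $Q_1$ be the law of $(V'(s),V'(s'))$.

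\begin{lemma}\label{l:g}
\begin{itemize}
\item[(a)] If $0<|s-s'|\le h_0$, the average of $1+\Pi_{\mathcal G}\,g$ over the grid is $dQ_1/dQ_0$.
\item[(b)] For $m\ge0$ let $\beta_m=4\delta\min(2^{m/4},\delta^{-1/2})$. There are centered functions $g_m$ with $|g_m|\le\beta_m$ and $\|g-g_m\|_2\le C(\delta2^{-m}+\delta^{10})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In $Z=z_1V(s)+z_2V(s')$, the two coefficients of the linking couple appear with multipliers whose product is $z_1z_2B(s,s')$. Hence
\[
\E_0\big[e^Z(1+\Pi_{\mathcal G}\,g)\big]=\E_0e^Z\,\Big[1+\sum_{k\ge1}\frac{(-\delta z_1z_2/2)^k}{k!}\,\frac{B(s,s')^k}{b_k}\Big].
\]
This also holds without a linking couple, since then $B=0$. By Lemma \ref{l:grid}(b), the average of the last bracket is $\exp(-\delta z_1z_2|s-s'|^\alpha/2)$. So the averaged signed measure has the Laplace transform of $Q_1$.

(b) Let $g_m$ be the orthogonal projection of $g1\{|g|\le\beta_m/4\}$ on the centered functions. The projection subtracts the two marginal integrals and adds the total integral. It fixes $g$ and multiplies a uniform bound by at most $4$. By \eqref{e:g},
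\[
\|g-g_m\|_2\le\|g1\{|g|>\beta_m/4\}\|_2\le\|g\|_{38}^{19}(\beta_m/4)^{-18}\le C\delta(2^{-9m/2}+\delta^9).\qedhere
\]
\end{proof}

The function $1+g$ need not be nonnegative. Only the bounded functions $g_m$ will be used to define probability laws.

\bigskip
\noindent\textbf{B. Proof of Theorem \ref{t:rough}(ii)}

\medskip
Let $c_1\in(0,1]$ be chosen at the end, and put
\[
\delta=c_1N^{-\rho/(1+2\rho)},\qquad r_0=\delta^{-1/\rho},\qquad r_1=N^3 .
\]
Take $N$ so large that Appendix A applies and all $\beta_m\le1$. The constants $C$ do not depend on $c_1$. We construct laws $P_\iota$, $\iota\in\{0,1\}$, with variograms $(1+\iota\delta)|h|^\alpha$ in (C1). Thus $\Theta_\iota=(1+\iota\delta)^{2/\alpha}I$, which lies in the parameter set for large $N$. As in \cite{HW}, the two laws differ only at high levels.

\medskip
\noindent\textit{Step 1: the fields.} Take a Poisson process with intensity $\mu_{\gamma_1}$. Independently for each of its points $f$, draw a grid and independent signs $\varepsilon_0,\varepsilon_1,\ldots\in\{-1,1\}$ with
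\[
\E\varepsilon_m=\iota\beta_m .
\]
These are the coins of the storm. Construct $V$ by \eqref{e:V} with
\[
p_i=\begin{cases}\varepsilon_mg_m/\beta_m&\text{if }2^mr_0\le f(x_i^-)<2^{m+1}r_0,\\ 0&\text{if }f(x_i^-)<r_0 .\end{cases}
\]
There is one exception: if $\iota=1$ and $\sup_{\R^d}f>r_1$, replace $V$ by an independent copy of $V'$. Put $W=e^{V-\sigma(0)/2}$ and $F=fW$. The functions $F$ form a Poisson process, whose intensity we call $\nu$. Let $P_\iota$ be the law of
\[
X=\max\big(1,\ \max F\big).
\]

By Lemma \ref{l:pair} and Markov's inequality, for a unit cube $Q$,
\begin{equation}\label{e:vis}
P\Big\{\sup_QF>1\,\Big|\,f\Big\}\le\min\Big(1,\ C\sup_Qf^2\Big),
\end{equation}
whether $V$ or $V'$ is used. The right side is $\mu_{\gamma_1}$-integrable. So only finitely many storms exceed $1$ on $Q$, and $X$ is continuous. The construction commutes with translations and rotations, so $X$ is stationary, isotropic and max-infinitely divisible.

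Given $f$, the variable $W(s)$ always has the same lognormal law with mean one. Hence $\nu\{F(s)>x\}=1/x$, and $X$ has the stated margins. Let $\nu_h$ be the measure of $(F(s),F(s+h))$. Lemma \ref{l:pair} and the addition rule give, for every $h\neq0$,
\begin{equation}\label{e:dom}
\nu_h\le2\Lambda_{|h|^\alpha}+\Lambda_{v(h)},\qquad v(h)=\gamma_1(h)+2\{\sigma(0)-\sigma'(h)\}=|h|^\alpha+O(1).
\end{equation}

\medskip
\noindent\textit{Step 2: pairs within one storm.} Let $0<|h|\le h_0$ and let $H$ be as in (C1). By stationarity take $s=0$. We claim that
\begin{equation}\label{e:nu}
\Big|\int H\,d\nu_h-\int H\,d\Lambda_{(1+\iota\delta)|h|^\alpha}\Big|\le Cu^{-1-\rho}.
\end{equation}
The density in Lemma \ref{l:pair} involves at most one coin, and is linear in it. For $\iota=0$ its average is $1$. The pair $(V(0),V(h))$ then has law $Q_0$ given $f$, and the left side of \eqref{e:nu} is zero by the addition rule.

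Let $\iota=1$. If $\sup f>r_1$, the pair has law $Q_1$ given $f$. Otherwise, averaging over the coins replaces $p_i$ by $\bar p_i$, which equals $g_m$ or $0$ in the two cases of its definition. In both cases
\[
\|\bar p_i-g\|_2\le Cf(x_i^-)^{-\rho}.
\]
If $f(x_i^-)<r_0$, this follows from \eqref{e:g} and $\delta=r_0^{-\rho}$. If $f(x_i^-)\ge r_0$, it follows from Lemma \ref{l:g}(b), because $\delta2^{-m}\le(2^mr_0)^{-\rho}$ and $\delta^{10}\le N^{-3\rho}=r_1^{-\rho}$.

A linking couple has $|x_i^-|\le2h_0$. Put $f_*=\inf_{|x|\le2h_0}f(x)$ and average over the grid. By Lemma \ref{l:g}(a), the density of $(V(0),V(h))$ given $f$ is within $Cf_*^{-\rho}$ of $dQ_1/dQ_0$ in $L^2(Q_0)$.

If the conditional law were $Q_1$ for all $f$, the addition rule would give $\nu_h=\Lambda_{(1+\delta)|h|^\alpha}$. Since $w(xa,yb)\le2w(x,y)w(a,b)$, two applications of the Cauchy--Schwarz inequality bound the left side of \eqref{e:nu} by
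\[
C\int f_*^{-\rho}\,w\big(f(0),f(h)\big)\,P\{W(0)>u/f(0)\}^{1/4}\,\mu_{\gamma_1}(df).
\]
Write $f=rW_1$, where $W_1=\exp(G-\gamma_1/2)$ and $G$ has variogram $\gamma_1$. The last integral equals
\[
\E\big[(W_1)_*^{-\rho}\,w(1,W_1(h))\big]\;u^{-1-\rho}\int_0^\infty y^\rho P\{W(0)>y\}^{1/4}dy .
\]
The supremum of $|G|$ on a ball has all exponential moments, and $W(0)$ is lognormal. This proves \eqref{e:nu}.

\medskip
\noindent\textit{Step 3: condition (C1).} If $X(0)>u\ge1$, then almost surely exactly one storm attains $X(0)$. The Mecke formula for Poisson processes gives
\[
\E H\big(X(0),X(h)\big)=\int\E\big[1\{X(0)<x\}\,H\big(x,\max\{y,X(h)\}\big)\big]\,\nu_h(dx,dy).
\]
The expression in brackets equals $H(x,y)$ unless $X(0)\ge x$ or $X(h)>y$. For all $y>0$ we have $P\{X(h)\ge y\}\le1/y$, and hence $\E\log_+^2\{X(h)/y\}\le2/y$. Also
\[
w\big(x,\max\{y,X(h)\}\big)\le2w(x,y)+2\log_+^2\{X(h)/y\}.
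\]
Together with \eqref{e:dom}, these bounds give
\[
\Big|\E H\big(X(0),X(h)\big)-\int H\,d\nu_h\Big|\le C\int_{x>u}w(x,y)\Big(\frac1x+\frac1y\Big)d\nu_h\le Cu^{-2}.
\]
Since $\rho\le1$, this and \eqref{e:nu} prove (C1) for large $K$.

\medskip
\noindent\textit{Step 4: condition (C2).} For a set $A$ of functions, let $J_A$ be the indicator that no storm $F$ lies in $A$. Then
\[
0\le\cov(J_A,J_{A'})=e^{-\nu(A\cup A')}\{1-e^{-\nu(A\cap A')}\}\le\nu(A\cap A').
\]
With $A_s=\{F(s)>u\}$, we have $I_u(s,h)=1-J_{A_s}-J_{A_{s+h}}+J_{A_s\cup A_{s+h}}$. By \eqref{e:chi} and \eqref{e:dom}, $\nu(A_s\cap A_{s'})\le Cu^{-1}e^{-|s-s'|^\alpha/8}$. So the covariance in (C2) is at most $Cu^{-1}e^{-c|s-s'|^\alpha}$ in absolute value, and (C2) holds for large $K$.

\medskip
\noindent\textit{Step 5: distance between the laws of the data.} Let $P_1'$ be defined like $P_1$, but without the exception in Step 1. We use a superscript $T$ for the law of $T$ independent paths on $R_\lambda$.

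Couple $P_1$ and $P_1'$ by using the same $f$ and $V$. The two fields agree on $R_\lambda$ unless some storm with $\sup f>r_1$ exceeds $1$ there in one of its two versions. Put $A_1=\sup_{[0,1]^d}W_1$ and $A_2=\sup_{\R^d}W_1$. By \eqref{e:vis} and stationarity, the expected number of such storms over the $T$ days is at most
\[
CN\,\E\int_0^\infty\Big(\frac{rA_2}{r_1}\Big)^{1/2}\min(1,r^2A_1^2)\,\frac{dr}{r^2}\le CNr_1^{-1/2}\,\E(A_1A_2)^{1/2}.
\]
The last expectation is finite. To see this, let $Q_z=z+[0,1]^d$ for $z\in\mathbb Z^d$, and write $G=G(z)+\{G-G(z)\}$ on $Q_z$. H\"older's inequality with exponents $7/6$ and $7$ gives
\[
\E\sup_{Q_z}W_1^{3/4}\le C\exp\Big\{\tfrac{21}{64}\gamma_1(z)-\tfrac38\inf_{Q_z}\gamma_1\Big\}\le Ce^{-c|z|^\alpha}.
\]
Summing over $z$ shows that $\E A_2^{3/4}<\infty$, while $A_1$ has all moments. Hence
\begin{equation}\label{e:tv}
\operatorname{TV}(P_1^T,P_1'^T)\le CN^{-1/2}.
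\end{equation}

The laws $P_1'$ and $P_0$ differ only in the means of the coins. Let $R^+$ be the $5h_0$-neighborhood of $R_\lambda$. It contains $x_i^-$ for every couple whose bumps meet $R_\lambda$. Given the points $f$ and the grids, the law of the field on $R_\lambda$ therefore depends on the coin $\varepsilon_m$ of $f$ only if $\sup_{R^+}f\ge2^mr_0$. For each $m$, the expected number of such $f$ on one day is at most $C\lambda^d/(2^mr_0)$. Each of these coins contributes at most $\beta_m^2\le16\delta^22^{m/2}$ to the Kullback--Leibler divergence. The chain rule and the data processing inequality give
\[
\operatorname{KL}(P_1'^T\,\|\,P_0^T)\le CN\sum_{m\ge0}\frac{\delta^22^{m/2}}{2^mr_0}\le CN\delta^{2+1/\rho}=Cc_1^{2+1/\rho}.
\]

Choose $c_1$ small and then $N_0$ large. Pinsker's inequality and \eqref{e:tv} give $\operatorname{TV}(P_0^T,P_1^T)\le1/2$. By Le Cam's two-point argument, every estimator has error at least $\|\Theta_1-\Theta_0\|/2\ge\delta/2$ with probability at least $1/4$ under one of the two laws. \qed

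\bigskip
\noindent\textbf{C. Proof of Theorem \ref{t:smith}(ii)}

\medskip
Let $\delta=c_1r_T\le1/4$ and $r_0=\delta^{-1/\rho}$. Take independent variables as follows: $U$ is standard Pareto, $(\xi_0,\xi)$ is standard normal in $\R^{1+d}$, and $\eta$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. Put
\[
L_\theta(s)=\xi_0+\sqrt\theta\,\xi\cdot s-(1+\theta|s|^2)/2 .
\]
For $\iota\in\{0,1\}$ define
\[
X=U\exp L_\vartheta,\qquad\vartheta=1+\iota\delta1\{U>r_0\}+U^{-\rho/2}\eta/4\in[3/4,3/2].
\]
We show that (C1) holds with $\Theta=\theta_\iota I$, where $\theta_\iota=1+\iota\delta$. Condition (C2) then follows for large $K$, because $\lambda$ is fixed.

Fix $s\ne s'$ in $R_\lambda$. The pair $(L_\theta(s),L_\theta(s'))$ is normal, and its mean $m_\theta$ and covariance $\Sigma_\theta$ are affine in $\theta$. In the order of symmetric matrices, $0\le\partial_\theta\Sigma_\theta\le\Sigma_\theta/\theta$. The vector $-2\partial_\theta m_\theta=(|s|^2,|s'|^2)$ consists of the values at $s$ and $s'$ of the affine function $x\mapsto(s+s')\cdot x-s\cdot s'$. Therefore
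\[
4\,(\partial_\theta m_\theta)^\top\Sigma_\theta^{-1}(\partial_\theta m_\theta)\le(s\cdot s')^2+|s+s'|^2/\theta\le C .
\]
It follows that the first two $\theta$-derivatives of the density, divided by the density, are polynomials in the standardized pair of degree at most four, with coefficients bounded uniformly in $s$ and $s'$.

For $H$ as in (C1), let $\Gamma_r(\theta)=\E H(re^{L_\theta(s)},re^{L_\theta(s')})$. The Cauchy--Schwarz inequality and the lognormal tail give, for $\theta\in[3/4,3/2]$,
\[
|\Gamma_r(\theta)|+|\Gamma_r'(\theta)|+|\Gamma_r''(\theta)|\le CP\{e^{L_\theta(s)}>u/r\}^{1/2}\le C\min\{1,(r/u)^3\}.
\]
Given $U=r$, both the mean and the second moment of $\vartheta-\theta_\iota$ are $O(r^{-\rho})$. Here we use $\delta\le r^{-\rho}$ for $r\le r_0$. By the addition rule, $\int H\,d\Lambda_{\theta_\iota|s-s'|^2}=\int_0^\infty\Gamma_r(\theta_\iota)r^{-2}dr$. Apply Taylor's formula for $r\ge1$, and use $1\le r^{-\rho}$ for $r<1$. The left side of (C1) is then at most
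\[
C\int_0^\infty r^{-2-\rho}\min\{1,(r/u)^3\}\,dr\le Cu^{-1-\rho}.
\]

The two hypotheses differ only in the law of $(U,\vartheta)$. Given $U=r>r_0$, they differ by a shift of $\eta$ by $4\delta r^{\rho/2}$. The square root of the density of $\eta$ is Lipschitz with compact support. So the squared Hellinger distance for one day is at most
\[
C\int_{r_0}^\infty\min(1,\delta^2r^\rho)\frac{dr}{r^2}\le
\begin{cases}C\delta^{1+1/\rho},&\rho<1,\\ C\delta^2\log(1/\delta),&\rho=1.\end{cases}
\]
For small $c_1$ and large $T$ this is at most $1/(4T)$. The total variation distance for $T$ days is then at most $1/2$, and the two-point argument completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{BBV} F. Bachoc, M. Bevilacqua and D. Velandia. Composite likelihood estimation for a Gaussian process under fixed domain asymptotics. arXiv:1807.08988.
\bibitem{BCEV} A. B\"ucher, Y. Choi, K. Effertz and S. Volgushev. Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.
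\bibitem{CR} N. Chenavier and C. Y. Robert. Asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields over a fixed-domain. arXiv:2503.05880.
\bibitem{FD} R. de Fondeville and A. C. Davison. High-dimensional peaks-over-threshold inference. \emph{Biometrika}, 105:575--592, 2018.
\bibitem{dH} L. de Haan. A spectral representation for max-stable processes. \emph{Ann. Probab.}, 12:1194--1204, 1984.
\bibitem{DH} H. Drees and X. Huang. Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{J. Multivariate Anal.}, 64:25--47, 1998.
\bibitem{EKKS} J. H. J. Einmahl, A. Kiriliouk, A. Krajina and J. Segers. An M-estimator of spatial tail dependence. \emph{J. R. Stat. Soc. B}, 78:275--298, 2016.
\bibitem{FWY} H. F\"ollmer, C.-T. Wu and M. Yor. On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:447--487, 2000.
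\bibitem{GMS} M. G. Genton, Y. Ma and H. Sang. On the likelihood function of Gaussian max-stable processes. \emph{Biometrika}, 98:481--488, 2011.
\bibitem{HW} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084, 1984.
\bibitem{HD13} R. Huser and A. C. Davison. Composite likelihood estimation for the Brown--Resnick process. \emph{Biometrika}, 100:511--518, 2013.
\bibitem{HD14} R. Huser and A. C. Davison. Space-time modelling of extreme events. \emph{J. R. Stat. Soc. B}, 76:439--461, 2014.
\bibitem{JS} S. Jeon and R. L. Smith. Dependence structure of spatial extremes using threshold approach. arXiv:1209.6344, 2012.
\bibitem{KSH} Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.}, 37:2042--2065, 2009.
\bibitem{MS} I. Molchanov and M. Schmutz. H\"usler--Reiss meet Black--Scholes. arXiv:2612.44673.
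\bibitem{PRS} S. A. Padoan, M. Ribatet and S. A. Sisson. Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.}, 105:263--277, 2010.
\bibitem{Smith} R. L. Smith. Max-stable processes and spatial extremes. Unpublished manuscript, 1990.
\bibitem{VRF} C. Varin, N. Reid and D. Firth. An overview of composite likelihood methods. \emph{Statist. Sinica}, 21:5--42, 2011.
\bibitem{WT} J. L. Wadsworth and J. A. Tawn. Efficient inference for spatial extreme value processes associated to log-Gaussian random functions. \emph{Biometrika}, 101:1--15, 2014.
\bibitem{Zhang} H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99:250--261, 2004.
\bibitem{ZBMNW} X. Zhang, J. Blanchet, Y. Marzouk, V. A. Nguyen and S. Wang. Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.
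\end{thebibliography}

\end{document}
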